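# Subspace Complexity: A Sharp Rank Threshold for Gradient Low-Rank Projection on Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

GaLore trains an $m\times n$ weight matrix through a sequence of rank-$r$ subspaces. Its theory rests on gradients of the form $\sum_i(A_i-B_iWC_i)$ with positive semidefinite $B_i,C_i$. We ask how many subspaces any randomized method needs on quadratic losses of this form, given exact full gradients and unlimited memory.

Let $\nu$ be the Kronecker rank of the Hessian, $\kappa$ its condition number, and $\epsilon$ the target error. For left projections of rank $r<m$ and $o(n)$ steps, as $n\to\infty$, there is a sharp threshold. If $\nu<\binom{r+2}{2}$, then $2\lceil m/r\rceil-1$ subspaces suffice for every $\kappa$ and $\epsilon$. Otherwise the number grows like $\sqrt\kappa\log(1/\epsilon)$. With $k\approx\min\{m,\sqrt{2\nu}\}$ and $r\le k/2$, it is
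$$\Theta\Big(\frac mr+\frac kr\sqrt\kappa\log\frac1\epsilon\Big).$$
The hard layers in this result are exponentially wide. For general quadratics, we prove a tight $\Omega(\frac mr\sqrt\kappa\log\frac1\epsilon)$ bound that holds even for square layers, when $C\le\kappa\le mn$, $r\le cm$, $\epsilon\le c$, and at most $cmn$ steps are taken. Here $c,C$ are absolute constants.

## 1 Introduction

Optimizer states occupy much of the memory used to train a large model. GaLore (Zhao et al., 2024) shrinks them by running the optimizer on $P^\top G$, where $G\in\mathbb R^{m\times n}$ is the gradient and $P\in\mathbb R^{m\times r}$ is a projector. While $P$ is fixed, every update has its columns in the range of $P$. The method reaches full-rank weights by replacing $P$ from time to time.

Each replacement costs a singular value decomposition (SVD) and disturbs the optimizer state. Zhao et al. prove convergence of the projected gradient within one subspace, and study the number of subspaces experimentally. This leaves open how far better projectors or a better inner optimizer could reduce that number. Classical lower bounds do not settle the matter, because they count gradient evaluations, and one subspace can be used for many evaluations.

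**Our approach:** We count subspaces and leave the rest of the method free. We work with the constant-coefficient gradient form that Zhao et al. use for reversible networks. The decisive parameter turns out to be the number $\nu$ of Kronecker products needed to express the Hessian.

Below the threshold $\nu=\binom{r+2}2$, and after one initial sweep, gradients evaluated within a single generic subspace determine every Hessian product. At the threshold, a subspace can have a blind direction wherever it is placed. We construct a loss whose solution passes through these blind directions repeatedly. For example, rank 128 gives a subspace count independent of conditioning for every $\nu\le 8384$, and fails to do so at $\nu=8385$ when $m>128$.

**Table 1.** Worst-case number of subspaces on quadratic losses with exact gradients. Rows 1–3 concern GaLore's gradient form with $o(n)$ steps as $n\to\infty$. The theorems give the full parameter ranges.

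| Setting | Method | Subspaces |
|---|---|---|
| $\nu<\binom{r+2}2$ | optimal | $\Theta(m/r)$ |
| $\nu\ge\binom{r+2}2$, $r<m$ | any | $\Omega(r^{-2}\sqrt\kappa\log\frac1\epsilon)$ |
| $r\le k/2$, $k\approx\min\{m,\sqrt{2\nu}\}$ | optimal | $\Theta(\frac mr+\frac kr\sqrt\kappa\log\frac1\epsilon)$ |
| General Hessian, any $n\ge m$, $r\le cm$, $C\le\kappa\le mn$ | any with at most $cmn$ steps | $\Omega(\frac mr\sqrt\kappa\log\frac1\epsilon)$ |
| $\nu=1$, $r\le m/2$ | GaLore with plain gradient steps | $\Omega(\frac mr\kappa\log\frac1\epsilon)$ |

The lower bounds allow unlimited memory, so they apply to memory-efficient methods in particular. Our matching algorithms store full matrices and use exact arithmetic. Their purpose is to show that the lower bounds are tight.

## 2 Related Works

**Subspace training.** He et al. (2025) show that GaLore can fail under gradient noise, and prove convergence rates for exact gradients and for random projectors. Jin et al. (2026) describe a framework that separates subspace selection from the inner solver. We bound what any choice of these two components can achieve. We know of no earlier lower bound on the number of subspaces in this generality.

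**Oracle lower bounds.** The $\Omega(\sqrt\kappa\log(1/\epsilon))$ bound on gradient evaluations goes back to Nemirovski and Yudin (1983). Dereziński et al. (2026) and Shamir (2026) prove it for randomized methods on quadratics. We use the random-rotation coupling of Chewi et al. (2024), in the form given by Shamir. Our square-layer bound uses the Wishart conditioning idea of Braverman et al. (2020), together with sign-pattern counting as in Alon et al. (1985).

**Restricted updates and queries.** Lower bounds are known for oblivious coordinate methods (Arjevani and Shamir, 2016) and for block methods under a span assumption (Li and Grigas, 2026). Closest in spirit are bounds on communication rounds, which also leave local work free (Arjevani and Shamir, 2015). In these works the partition is fixed before the hard instance is built. Here the method chooses its subspaces adaptively from a continuum. Meyer et al. (2025) count Kronecker-structured queries for trace and norm estimation.

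**Structured operators.** The case $\nu=1$ is the curvature model of K-FAC (Martens and Grosse, 2015). Amsel et al. (2025) approximate a matrix from a $\nu$-dimensional linear family with $\tilde O(\sqrt\nu)$ products. Lemma 4.1 is an exact statement of this kind for symmetric families. Its proof uses a classical perturbation argument for locally linearly dependent operators (see Brešar and Šemrl, 1999). The same triangular number occurs in the Barvinok–Pataki rank bound (Pataki, 1998).

## 3 Subspace Complexity

### 3.1 Background

**Losses.** Let $m\le n$. Norms of weights and gradients are Frobenius norms. A quadratic loss and its negative gradient are
$$\varphi(W)=\tfrac12\langle W,\mathcal S(W)\rangle-\langle A,W\rangle,\qquad G(W)=A-\mathcal S(W).$$
The class $\mathcal Q(\kappa)$ consists of the losses for which $\mathcal S$ is self-adjoint, its nonzero eigenvalues lie in $[1,\kappa]$, and $0\ne A\in\operatorname{range}\mathcal S$. We measure the error by
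$$\operatorname{err}(W)=\frac{\operatorname{dist}(W,\arg\min\varphi)^2}{\operatorname{dist}(0,\arg\min\varphi)^2}.$$

**GaLore's gradient form.** After absorbing the batch normalization factor $1/N$, Lemma 3.3 of Zhao et al. concerns
$$\mathcal S(W)=\sum_{i=1}^N B_iWC_i,\qquad B_i,C_i\succeq0. \tag{1}$$
This is the Hessian of a layer under squared loss when its input features and output Jacobians are held fixed.

**Definition 3.1 (Kronecker rank).** For $x,y\in\mathbb R^n$, let $B(x,y)=\sum_i(x^\top C_iy)B_i$, and let $\mathcal B$ be the span of these matrices. The Kronecker rank of (1) is $\dim\mathcal B$. It is the least number of Kronecker products, with no sign constraint, that sum to $\mathcal S$. We write $\mathcal Q(\kappa,\nu)$ for the losses in $\mathcal Q(\kappa)$ of the form (1) with Kronecker rank at most $\nu$.

**Definition 3.2 (Rank-$r$ method).** A method starts at $W_0=0$ and takes $T$ steps
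$$W_t=W_{t-1}+P_tZ_t,\qquad P_t\in\mathbb R^{m\times r},\quad Z_t\in\mathbb R^{r\times n}.$$
The pair $(P_t,Z_t)$ is any measurable function of $G(W_0),\dots,G(W_{t-1})$ and a random seed. The method *uses $K$ subspaces* if its steps always split into at most $K$ consecutive *runs* with constant $P_t$. It *succeeds* on a class if $\operatorname{err}(W_T)\le\epsilon$ with probability at least $2/3$ for every loss in the class.

This covers left and two-sided GaLore with any inner optimizer, projector rule and refresh schedule. It excludes methods that add a full-rank term to the update.

Some limit on $T$ is necessary, since $mn$ steps reveal all of $\mathcal S$. We define $K^*=K^*(m,r,\nu,\kappa,\epsilon)$ as the least $K$ such that, for all large $n$, a rank-$r$ method with $K$ subspaces and $T=o(n)$ steps succeeds on $\mathcal Q(\kappa,\nu)$.

Throughout, $1\le r\le m$, $\nu\ge1$, $\kappa\ge4$ and $0<\epsilon\le1/9$. We set
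$$k=\max\Big\{j\le m:\tbinom{j+1}2\le\nu\Big\},\quad q=\Big\lceil\frac mr\Big\rceil,\quad \theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad L=\Big\lceil\frac{\sqrt\kappa}4\log\frac4\epsilon\Big\rceil .$$
Since $2/\sqrt\kappa\le\log(1/\theta)\le2/(\sqrt\kappa-1)$, we have $4\theta^{2L}\le\epsilon$.

### 3.2 The Rank Threshold

**Theorem 3.3 (Subspace complexity).** For all parameters above,
$$(1-\epsilon)\frac mr\le K^*\le 2q-1+\big(\lceil k/r\rceil-1\big)L. \tag{2}$$

**(a)** If $r\ge k$, then $K^*\le2q-1$.

**(b)** If $r<k$, then
$$K^*\ge\frac{(k-r)(k-r+1)}{8(k+1)^2}(\sqrt\kappa-1)\log\frac1{3\epsilon}.$$

**(c)** If $r\le k/2$, then $K^*=\Theta\big(\frac mr+\frac kr\sqrt\kappa\log\frac1\epsilon\big)$, with absolute constants.

The upper bound holds at every width $n\ge m$, with a number of steps independent of $n$. The lower bounds hold for $T$-step methods whenever $n\ge80\,rT\nu^{2L}$.

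**Remarks.** For $r<m$, the condition $r\ge k$ is equivalent to $\nu<\binom{r+2}2$. Thus $K^*$ stays bounded as $\kappa\to\infty$ or $\epsilon\to0$ exactly in that range.

The easy side of the threshold includes losses with full-rank gradients and solutions. On the hard side, the loss that we construct at $\nu=\binom{r+2}2$ has an initial gradient of rank one, and all its gradients have columns in one fixed space of dimension $r+1$.

### 3.3 A Loss That Forces Switching

Assume $k\ge2$. We first build a loss with $k$ rows.

Let $\mathcal E$ be the space of symmetric $k\times k$ matrices, with orthonormal basis $E_1,\dots,E_D$, where $D=\binom{k+1}2$. Put $M_a=\sqrt{2/(k+1)}\,E_a$, so that $\sum_aM_a^2=I$. The rows of $W$ will lie in the truncated Fock space
$$H=\bigoplus_{j=0}^L\mathcal E^{\otimes j},\qquad n_0=\dim H\le2D^L .$$
Let $\Gamma_ah=h\otimes E_a$ on levels $j<L$, and let $\Gamma_a$ vanish on level $L$.

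Identify weight matrices with $\mathbb R^k\otimes H$. For symmetric $C$, the map $W\mapsto BWC$ is then $B\otimes C$. Define
$$\mathcal T=\sum_aM_a\otimes\Gamma_a,\qquad \mathcal S_0=\frac{(I-\theta\mathcal T)^\top(I-\theta\mathcal T)}{(1-\theta)^2},\qquad A_0=\frac{X_0}{(1-\theta)^2}, \tag{3}$$
where $X_0=e_1\otimes1$ lies on level zero.

**Lemma 3.4 (Gradient form).** The loss (3) belongs to $\mathcal Q(\kappa,D)$ and has a representation (1) with $N\le3D+1$. Its minimizer is $W^*=\sum_{j=0}^L\theta^j\mathcal T^jX_0$.

This is the classical chain construction, with each link spread over all of $\mathcal E$. A subspace $R\subseteq\mathbb R^k$ exposes only the part
$$\mathcal V(R)=\operatorname{span}\{pu^\top+up^\top:p\in R,\ u\in\mathbb R^k\}.$$
The orthogonal complement of $\mathcal V(R)$ consists of the symmetric matrices supported on $R^\perp$.

Given $R_1,\dots,R_K$, write $\mathcal V_l=\mathcal V(R_l)$ and define the spaces reachable by the end of run $l$:
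$$F_j(l)=\sum_{1\le l_1\le\dots\le l_j\le l}\mathcal V_{l_1}\otimes\dots\otimes\mathcal V_{l_j},\qquad F_0(l)=\mathbb R,\qquad F(l)=\bigoplus_{j=0}^LF_j(l).$$
One run can reach every level, so the usual argument of one level per round is unavailable. We instead bound how much of the solution's mass is reachable.

**Lemma 3.5 (Reachable mass).** Suppose $\dim R_l\le s<k$ for all $l$, and let $\pi_s=\frac{(k-s)(k-s+1)}{(k+1)^2}$. Then
$$\frac{\operatorname{dist}(W^*,\mathbb R^k\otimes F(K))^2}{\|W^*\|^2}\ge\theta^{4K/\pi_s}-\theta^{2L+2}.$$

To handle methods that leave these spaces, we take many copies of the loss and rotate them on the right.

**Lemma 3.6 (Arbitrary methods).** If $n\ge20rTn_0^2$, there is a distribution on $m\times n$ losses in $\mathcal Q(\kappa,D)$ such that every $T$-step rank-$r$ method with $K$ subspaces satisfies, with probability at least $0.9$,
$$\operatorname{err}(W_T)\ge\frac{\operatorname{dist}(W^*,\mathbb R^k\otimes F(K))^2}{2\|W^*\|^2}.$$
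Here $R_l$ is the range of the first $k$ rows of the method's $l$-th projector.

All proofs are in Appendix A.

## 4 Training with Few Subspaces

### 4.1 Separating the Left Factors

The preceding construction uses all symmetric $k\times k$ matrices to obtain a blind direction at rank $k-1$. No family of smaller dimension can do this.

**Lemma 4.1 (Separation).** Let $\mathcal B$ be a space of symmetric $m\times m$ matrices with $\dim\mathcal B<\binom{k+2}2$. For almost every $U\in\mathbb R^{m\times k}$, the map $B\mapsto BU$ is injective on $\mathcal B$.

### 4.2 Simulating Full-Rank Products

A step $px^\top$ changes $G$ by $-\mathcal S(px^\top)$. We call this a *probe*. Since
$$\mathcal S(px^\top)\,y=B(x,y)\,p, \tag{4}$$
probes along $k$ generic directions $p$ determine the probes along all directions, once $\mathcal B$ is known.

> **Algorithm 1: Learn, simulate, write**
>
> Draw a uniformly random orthonormal basis $u_1,\dots,u_m$. Split it into $q$ consecutive blocks of at most $r$ vectors, which serve as projectors.
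>
> 1. **Learn.** Draw $\nu$ independent Gaussian pairs $(x_j,y_j)$. Visit blocks $q,q-1,\dots,1$ and probe every $u_ix_j^\top$. Compute the matrices $B(x_j,y_j)$ and their span.
> 2. **Simulate.** Compute the degree-$L$ Chebyshev iterate $\widehat W$ in memory. To obtain $\mathcal S(X)$, probe $u_ix^\top$ for every $i\le k$ and every row $x$ of $X$. Sweep the first $\lceil k/r\rceil$ blocks alternately forward and backward.
> 3. **Write.** Move the weights to $\widehat W$ one block at a time, starting with the current block.

**Theorem 4.2 (Upper bound).** On every loss in $\mathcal Q(\kappa,\nu)$, Algorithm 1 reaches error at most $\epsilon$ with probability one. It uses at most $2q-1+(\lceil k/r\rceil-1)L$ subspaces and $\nu m+mkL+q$ steps.

## 5 Ablation Study

We now vary the assumptions of Theorem 3.3.

**Does a lower bound persist for square layers?** It does if the Hessian need not have the form (1).

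**Theorem 5.1 (All layer shapes).** There are absolute constants $c,C>0$ with the following property. Let $m\le n$, $r\le cm$, $C\le\kappa\le mn$ and $\epsilon\le c$. Every rank-$r$ method with $T\le cmn$ steps that succeeds on the positive definite losses in $\mathcal Q(\kappa)$ uses
$$K\ge c\,\frac mr\sqrt\kappa\log\frac1\epsilon$$
subspaces. This remains true if each run may choose between a left and a right projector.

**Remarks.** Splitting each Chebyshev product into $q$ blocks of rows uses $qL$ subspaces and steps, so the order is tight. The step limit is also tight up to a constant, because $mn+q$ steps and $2q$ subspaces give the exact solution.

These losses meet the hypotheses of GaLore's convergence theorem (Theorem 3.8 of Zhao et al.), which permits a Lipschitz coefficient $A(W)$. Indeed, $G(W)=A(W)-\frac{\kappa+1}2W$, where $A(W)$ has Lipschitz constant at most $\frac{\kappa-1}2$.

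**Does SVD selection attain the optimum?** With plain gradient steps it does not, even at Kronecker rank one, where $2q-1$ subspaces suffice. The example below runs many copies of the classical steepest-descent zigzag.

**Proposition 5.2 (SVD selection).** Let $r\le m/2$, $0<\eta\le1/\kappa$ and $T_0\ge1$. Consider the update $W\leftarrow W+\eta PP^\top G(W)$, with $P$ reset to the top $r$ left singular vectors of $G$ every $T_0$ steps. On some loss in $\mathcal Q(\kappa,1)$, error at most $\epsilon$ after $K$ complete periods requires
$$K\ge\frac{\lfloor m/2\rfloor}{r}\cdot\frac{\kappa-1}4\log\frac1{2\epsilon}.$$

**What if we count positive semidefinite terms?** Let $r<m$. Since the Kronecker rank is at most $N$, losses with $N<\binom{r+2}2$ terms are on the easy side. By Lemma 3.4, hard losses exist with $N\le3\binom{r+2}2+1$. The threshold in $N$ is therefore determined up to a factor of about three.

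## 6 Conclusion

On quadratic losses of GaLore's form, in the wide limit with $o(n)$ steps, rank $r<m$ gives a subspace count independent of conditioning exactly when the Kronecker rank is below $\binom{r+2}2$. Above this threshold, no projector rule or inner optimizer removes the factor $\sqrt\kappa\log(1/\epsilon)$.

Three questions remain: (1) whether the threshold for the form (1) holds at polynomial width, (2) the exact dependence on $r$ when $k/2<r<k$, and (3) whether the upper bounds can be attained with only $O(nr)$ memory beyond the weights and the current gradient.

## A Proofs

### A.1 The Hard Loss

Let $\Pi$ be an orthogonal projector on $\mathbb R^k$. Let $E$ range over an orthonormal basis of the symmetric matrices supported on its range. For symmetric $Y$,
$$\sum_E EYE=\tfrac12\big(\operatorname{tr}(\Pi Y)\Pi+\Pi Y\Pi\big). \tag{5}$$
The sum does not depend on the basis, and the identity follows by expanding it in the basis $e_ie_i^\top$, $(e_ie_j^\top+e_je_i^\top)/\sqrt2$. Taking $\Pi=Y=I$ gives $\sum_aM_a^2=I$.

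**Proof of Lemma 3.4.** Let $\Pi_0$ and $\Pi_{<L}$ project onto the indicated levels of $H$. We have
$$\Gamma_a^\top\Gamma_b=\delta_{ab}\Pi_{<L},\qquad\sum_a\Gamma_a\Gamma_a^\top=I-\Pi_0 .$$
Hence $\mathcal T^\top\mathcal T=I\otimes\Pi_{<L}$. The singular values of $I-\theta\mathcal T$ lie in $[1-\theta,1+\theta]$, so the spectrum of $\mathcal S_0$ lies in $[1,\kappa]$. Since $\mathcal T^\top X_0=0$, the minimizer is $(I-\theta\mathcal T)^{-1}X_0=W^*$.

Write $M_a=\sum_\lambda\lambda\Pi_{a,\lambda}$ for the spectral decomposition, including the zero eigenspace. Expanding the right side below gives
$$(1-\theta)^2\mathcal S_0=I\otimes\Pi_0+\sum_{a,\lambda}\Pi_{a,\lambda}\otimes(\Gamma_a-\theta\lambda\Pi_{<L})(\Gamma_a-\theta\lambda\Pi_{<L})^\top .$$
All factors are positive semidefinite. The left factors lie in $\mathcal E$, so the Kronecker rank is at most $D$. In the basis displayed above, each $M_a$ has at most three distinct eigenvalues, so $N\le3D+1$. ∎

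**Proof of Lemma 3.5.** *An orthogonal decomposition.* Set $\mathcal V_{K+1}=\mathcal E$. For $1\le l\le l'\le K+1$, define
$$\mathcal D(l,l')=(\mathcal V_l+\dots+\mathcal V_{l'})\ominus(\mathcal V_l+\dots+\mathcal V_{l'-1}),$$
where $\ominus$ denotes the relative orthogonal complement. Then $\mathcal D(l,l)=\mathcal V_l$, and $\mathcal E=\bigoplus_{l'\ge l}\mathcal D(l,l')$ for each $l$.

To a path $1=l_0\le l_1\le\dots\le l_j\le K+1$, associate the space
$$\mathcal D(l_0,l_1)\otimes\dots\otimes\mathcal D(l_{j-1},l_j).$$
By induction on $j$, these path spaces form an orthogonal decomposition of $\mathcal E^{\otimes j}$.

Moreover, $F_j(l)$ lies in the sum of the path spaces with $l_j\le l$. For the induction step, use $F_{j+1}(l)=\sum_{l'\le l}F_j(l')\otimes\mathcal V_{l'}$ and
$$\mathcal V_{l'}\subseteq\bigoplus_{l_j\le l''\le l}\mathcal D(l_j,l'')\qquad\text{when }l_j\le l'\le l .$$

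*A random path.* Define $X_{j+1}=\sum_a(M_aX_j)\otimes E_a$ for all $j\ge0$, with $M_a$ acting on $\mathbb R^k$. Thus $X_j=\mathcal T^jX_0$ for $j\le L$. The map $Z\mapsto\sum_a(M_aZ)\otimes E_a$ is an isometry, and it commutes with projections on the existing $\mathcal E$ factors.

Assign to each path the squared norm of the corresponding component of $X_j$. By the preceding observation, these are consistent probability distributions. They define a nondecreasing random sequence $(\ell_j)_{j\ge0}$. With $\tau=\min\{j:\ell_j=K+1\}$,
$$\operatorname{dist}(X_j,\mathbb R^k\otimes F_j(K))^2\ge\Pr(\tau\le j). \tag{6}$$

*The probability of staying.* Fix a path ending at $l\le K$, and let $Z$ be its component of $X_j$. Let $\Pi$ project onto $R_l^\perp$, and put $h=\operatorname{tr}\Pi\ge k-s$. Summing over an orthonormal basis of $\mathcal V_l$ and using (5), define
$$\Phi(Y)=\frac2{k+1}\sum_EEYE=\frac{\operatorname{tr}(Y)I+Y-\operatorname{tr}(\Pi Y)\Pi-\Pi Y\Pi}{k+1}.$$
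The path extended by two further entries equal to $l$ has probability $\langle Z,\Phi(\Phi(I))Z\rangle$. We compute
$$\Phi(I)=I-\frac{h+1}{k+1}\Pi,\qquad\Phi(\Pi)=\frac h{k+1}(I-\Pi),$$
and therefore
$$\Phi(\Phi(I))=I-\frac{h+1}{k+1}\Pi-\frac{h(h+1)}{(k+1)^2}(I-\Pi)\preceq(1-\pi_s)I .$$
Given any past, the sequence thus leaves $l$ within two steps with probability at least $\pi_s$. Its expected time at each $l\le K$ is at most $2/\pi_s$. Hence $\mathbb E\tau\le2K/\pi_s$.

*Summing the levels.* The levels are orthogonal, and $\|W^*\|^2\le(1-\theta^2)^{-1}$. By (6) and Jensen's inequality, the ratio in the lemma is at least
$$(1-\theta^2)\sum_{j=0}^L\theta^{2j}\Pr(\tau\le j)\ge\mathbb E\,\theta^{2\tau}-\theta^{2L+2}\ge\theta^{4K/\pi_s}-\theta^{2L+2}.\qquad∎$$

### A.2 Arbitrary Randomized Methods

**Proof of Lemma 3.6.** Put $\mu=20rTn_0$. The loss will depend only on the first $k$ rows and $n_0\mu$ columns. The other entries affect neither the gradients nor the error, so we discard them.

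Let $O$ be a Haar-distributed orthogonal map on $H\otimes\mathbb R^\mu$. Take
$$\mathcal S=(I\otimes O)(\mathcal S_0\otimes I_\mu)(I\otimes O^\top),\qquad A=(I\otimes O)(A_0\otimes e_1).$$
This loss lies in $\mathcal Q(\kappa,D)$, and its minimizer is $(I\otimes O)(W^*\otimes e_1)$.

*Simulation.* We simulate the method through calls to $O$ and $O^\top$. One call $O(1\otimes e_1)$ gives $A$. A step in run $l$ has the form $\sum_{i\le r}p_i\otimes z_i$ with $p_i\in R_l$. To obtain the change in gradient, call $w_i=O^\top z_i$, compute $(\mathcal S_0\otimes I)\sum_ip_i\otimes w_i$, and apply $O$ to each of its $k$ rows.

Let $\mathcal L$ be the span of all inputs to $O$ and all outputs of $O^\top$ so far. By Haar invariance and induction on the calls, conditionally on the history, $O|_{\mathcal L^\perp}$ is a uniform isometry onto $(O\mathcal L)^\perp$. The component of the next output $O^\top z$ in $\mathcal L^\perp$ is therefore zero or has a uniform direction.

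In the second case, multiply that direction by an independent $\chi_{\dim\mathcal L^\perp}$ variable and add an independent standard Gaussian vector in $\mathcal L$. In the first case, draw a fresh standard Gaussian vector. Either way, we get a vector $g$ that is standard Gaussian given the past and satisfies $O^\top z\in\mathcal L+\mathbb Rg$. This produces independent Gaussian vectors $g_1,\dots,g_{rT}$.

Let $Y\subseteq\mathbb R^\mu$ be the smallest subspace such that every $g_j$ lies in $H\otimes Y$. It is spanned by $rTn_0$ independent Gaussian vectors, so $\mathbb E\|\Pi_Ye_1\|^2=1/20$. By Markov's inequality, $\operatorname{dist}(e_1,Y)^2\ge1/2$ with probability at least $0.9$.

*An invariant.* We claim that throughout run $l$,
$$\mathcal L\subseteq F(l)\otimes e_1+H\otimes Y. \tag{7}$$
The inclusion holds initially. It is preserved by calls to $O^\top$ and by an increase in $l$.

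For calls to $O$, take $p\in R_l$ and $h\in F(l)$. The row of $(1-\theta)^2\mathcal S_0(p\otimes h)$ in direction $u\in\mathbb R^k$ is
$$\langle u,p\rangle(h+\theta^2\Pi_{<L}h)-\theta\sum_a(u^\top M_ap)(\Gamma_a+\Gamma_a^\top)h .$$
Level projections and the contractions $\Gamma_a^\top$ preserve $F(l)$. The remaining term is a multiple of $(\Pi_{<L}h)\otimes(up^\top+pu^\top)$, which also lies in $F(l)$. Every operator on $H$ preserves $H\otimes Y$. This proves (7).

It follows that $(I\otimes O^\top)W_T=\widehat W\otimes e_1+\Xi$, with $\widehat W\in\mathbb R^k\otimes F(K)$ and $\Xi\in\mathbb R^k\otimes H\otimes Y$. Projecting the last factor onto $Y^\perp$ shows that the squared distance from $W_T$ to the minimizer is at least $\|\widehat W-W^*\|^2\operatorname{dist}(e_1,Y)^2$. ∎

### A.3 The Upper Bound

**Proof of Lemma 4.1.** Injectivity is the nonvanishing of a polynomial in $U$, so it suffices to find one such $U$.

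For $\mathcal B\ne0$, let $\delta=\delta(\mathcal B)=\max_u\dim(\mathcal Bu)\ge1$. Choose $u$ that attains this maximum and has $u^\top Bu\ne0$ for some $B\in\mathcal B$. Both conditions hold generically. The space $\mathcal B'=\{B\in\mathcal B:Bu=0\}$ has codimension $\delta$ in $\mathcal B$.

Pick $B_1,\dots,B_\delta\in\mathcal B$ such that the vectors $B_iu$ form a basis of $\mathcal Bu$. Suppose that $B\in\mathcal B'$ and $Bv\notin\mathcal Bu$. For small $t\ne0$, the vectors
$$B_1(u+tv),\ \dots,\ B_\delta(u+tv),\quad t^{-1}B(u+tv)=Bv$$
would be independent, contradicting maximality. Hence $Bv\in\mathcal Bu$. Symmetry also gives $Bv\perp u$.

Thus $\mathcal B'v\subseteq\mathcal Bu\cap u^\perp$ for every $v$. This intersection has dimension $\delta-1$, so $\delta(\mathcal B')\le\delta-1$.

Repeat the construction $k$ times, taking the chosen vectors as the columns of $U$. If the remaining space were nonzero, we would have $k+1$ strictly decreasing positive integers with sum at most $\dim\mathcal B$. Their sum is at least $\binom{k+2}2$, a contradiction. ∎

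**Proof of Theorem 4.2.** By (4), the first stage reveals each $B(x_j,y_j)$. Any nonzero linear functional on $\mathcal B$ gives a nonzero bilinear form in $(x,y)$. Each sample therefore lies outside any given proper subspace of $\mathcal B$ almost surely, and $\nu$ samples span $\mathcal B$.

Let $U=[u_1,\dots,u_k]$. Either $k=m$ or $\nu<\binom{k+2}2$. In both cases $B\mapsto BU$ is almost surely injective on $\mathcal B$. The probes $u_ix^\top$ for $i\le k$ give $B(x,y)U$ for every $y$. They therefore determine $B(x,y)$, and hence $\mathcal S(px^\top)$ for every $p$. Summing over the rows of $X$ gives $\mathcal S(X)$ from $mk$ probes.

The scaled Chebyshev polynomial $\psi$ of degree $L$ has $\psi(0)=1$ and $|\psi|\le2\theta^L$ on $[1,\kappa]$. Applying the polynomial $(1-\psi(z))/z$ of $\mathcal S$ to $A$ takes fewer than $L$ products. The result $\widehat W$ has error at most $4\theta^{2L}\le\epsilon$.

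The first stage uses $q$ runs. Each product adds $\lceil k/r\rceil-1$ runs, because it starts in the current block. The last stage adds $q-1$. ∎

### A.4 Subspace Complexity

**Proof of Theorem 3.3.** Theorem 4.2 gives the upper bound in (2), and hence (a). For the lower bound in (2), take $\mathcal S=I$ and $A=[I_m\ \ 0]$. Since $\operatorname{rank}W_T\le Kr$, the error is at least $1-Kr/m$.

Now let $r<k$ and $n\ge80rT\nu^{2L}\ge20rTn_0^2$. Consider a successful method with $K$ subspaces. With positive probability, both $\operatorname{err}(W_T)\le\epsilon$ and the conclusion of Lemma 3.6 hold. Fix such an outcome.

For an integer $b\ge1$ with $br<k$, replace each group of $b$ consecutive subspaces $R_l$ by their sum. This can only enlarge the final reachable space. Lemma 3.5, applied to the $\lceil K/b\rceil$ groups, gives
$$\theta^{4\lceil K/b\rceil/\pi_{br}}\le2\epsilon+\theta^{2L+2}\le3\epsilon .$$
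Therefore
$$\Big\lceil\frac Kb\Big\rceil\ge\frac{\pi_{br}}8(\sqrt\kappa-1)\log\frac1{3\epsilon}.$$
Taking $b=1$ proves (b).

For (c), take $b=\lfloor k/(2r)\rfloor\ge k/(4r)$. Then $\pi_{br}\ge\frac{k(k+2)}{4(k+1)^2}\ge\frac29$. By (2), $K\ge b$, so $\lceil K/b\rceil\le2K/b$. Hence
$$K\ge\frac{k}{288\,r}(\sqrt\kappa-1)\log\frac1{3\epsilon}.$$
Together with (2), $\kappa\ge4$ and $\epsilon\le1/9$, this proves (c). ∎

### A.5 All Layer Shapes

Put $d=mn$. Since $1\le r\le cm$, taking $c$ small makes $d$ larger than any fixed constant. We use three standard facts.

- **Sign patterns** (Warren, 1968; Alon, 1995). A list of $d$ real polynomials of degree at most two in $v\le d$ variables has at most $(16ed/v)^v$ sign vectors in $\{-,0,+\}^d$.
- **Singular values** (Davidson and Szarek, 2001). For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$.
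- **Wishart blocks** (Muirhead, 1982, Section 3.2). Let $S$ be standard Wishart in dimension $p$ with $p+\Delta$ degrees of freedom, and let $x$ be a fixed unit vector. Then
$$S=(\chi x+g)(\chi x+g)^\top+S',$$
where $\chi^2\sim\chi^2_{p+\Delta}$, $g$ is standard Gaussian on $x^\perp$, and $S'$ is Wishart on $x^\perp$ with $p+\Delta-1$ degrees of freedom. The three are independent. Block inversion also gives, with independent chi-square variables,
$$\|S^{-1}x\|^2\overset{\rm law}{=}\frac{1+\chi^2_{p-1}/\chi^2_{\Delta+2}}{(\chi^2_{\Delta+1})^2}. \tag{8}$$

**Lemma A.1.** There is an absolute $\delta\in(0,1/4)$ such that the following holds for large $d$. Let $Q\subseteq\mathbb R^{m\times n}$ be a fixed subspace with $\dim Q\le\delta d$. Let $\bar g_1,\dots,\bar g_t$ be independent standard Gaussian matrices, with $t\le\delta d$. With probability at least $1-3e^{-d/10}$,
$$\Big\|\sum_i\beta_i\bar g_i-Z-U\Big\|\ge\frac{\sqrt d}8\|\beta\|$$
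for all $\beta\in\mathbb R^t$, all $Z\in Q$, and all $U$ of rank at most $\delta m$.

*Proof.* The matrices $Z+U$ are parametrized by quadratic polynomials in at most $3\delta d$ variables. They therefore lie in at most $(16e/(3\delta))^{3\delta d}$ closed orthants.

The squared distance from a standard Gaussian matrix to a fixed orthant is a sum of $d$ independent copies of $\min(z,0)^2$, where $z\sim N(0,1)$. Since $\mathbb Ee^{-4\min(z,0)^2}=2/3$, the distance is at most $\sqrt d/4$ with probability at most $(\frac23e^{1/4})^d\le e^{-d/7}$.

Take a union bound over the orthants and over a $1/24$-net of unit vectors $\beta$, of size at most $49^{\delta d}$. For small $\delta$, the total failure probability is at most $e^{-d/10}$.

The map $\beta\mapsto\sum_i\beta_i\bar g_i$ has operator norm at most $3\sqrt d$, except with probability $2e^{-d/2}$. Passing from the net to the sphere thus loses at most $\sqrt d/8$. Homogeneity finishes the proof. ∎

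**Proof of Theorem 5.1.** Let $\Delta=\lceil20d/\sqrt\kappa\rceil$ and $\gamma=\Delta/d$. Our assumptions give $20\sqrt d\le\Delta\le d$ and $\gamma\le21/\sqrt\kappa$.

Let $S$ be Wishart in dimension $d$ with $d+\Delta$ degrees of freedom, and fix any $A\ne0$. We have $\sqrt{d+\Delta}-\sqrt d\ge8\sqrt{d/\kappa}\ge8$. The singular value bound with $t=4$ therefore puts the spectrum of $\frac\kappa{16d}S$ in $[1,\kappa]$ with probability at least $0.99$. We omit this known scale factor. On the resulting random loss, a successful method reaches error $\epsilon$ with probability at least $0.66$.

*Step 1: The residual.* Discard steps that lie in the span of earlier steps, since they reveal nothing. Let $Q_t$ be the span of the first $t$ remaining steps, and let $x_t$ be a unit vector in $Q_t\ominus Q_{t-1}$. Repeated use of the Wishart decomposition gives
$$S=\sum_{i\le t}(\chi_ix_i+g_i)(\chi_ix_i+g_i)^\top+S_t .$$
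The method's seed and the pairs $(\chi_i,g_i)_{i\le t}$ determine its history. Given these, $S_t$ is Wishart on $Q_t^\perp$ with $d+\Delta-t$ degrees of freedom.

Put $W^*=S^{-1}A$, $y_t=S_tW^*$ and $\alpha_t=\langle y_{t-1},x_t\rangle$. Then $y_0=A$ and
$$y_t=y_{t-1}-\alpha_t(x_t+g_t/\chi_t). \tag{9}$$
In particular, $y_t$ is determined by the revealed variables. If fewer than $T$ steps remain, append dummy directions with $\alpha_t=0$.

Since $W_T\in Q_T$, its distance to $W^*$ is at least $\|S_T^{-1}y_T\|$, with the inverse taken on $Q_T^\perp$. Apply (8) in dimensions $d$ and $d-T\ge d/2$. By chi-square concentration, with probability at least $0.99$,
$$\operatorname{err}(W_T)\ge\frac{\|y_T\|^2}{4\|y_0\|^2}. \tag{10}$$

*Step 2: Two supermartingales.* Let $a_t=|\alpha_t|/\|y_{t-1}\|\le1$ and $\Sigma_t=\sum_{i\le t}a_i^2$. Condition on the past, and write $a=a_t$ and $p=d-t$. By (9), the ratio $\|y_t\|^2/\|y_{t-1}\|^2$ has the law of
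$$1+\xi=\big\|\sqrt{1-a^2}\,e_1+ag/\chi\big\|^2,\qquad g\sim N(0,I_p),\quad\chi^2\sim\chi^2_{p+\Delta+1}.$$
Here $\xi=a^2(\|g\|^2/\chi^2-1)+2a\sqrt{1-a^2}\,\langle g,e_1\rangle/\chi$. Chi-square moments and $\gamma\ge d^{-1/2}$ give
$$\mathbb E\xi=-a^2\frac{\Delta-1}{p+\Delta-1}\in[-2\gamma a^2,0],\qquad\|\xi\|_{L^4}=O(a\gamma).$$

Let $g'$ be $g$ without its first coordinate. Projecting orthogonally to $e_1$ gives $1+\xi\ge a^2\|g'\|^2/\chi^2$. Projecting orthogonally to $g$ gives $1+\xi\ge(1-a^2)\|g'\|^2/\|g\|^2$. Hence
$$(1+\xi)^{-1}\le\frac{\|g\|^2+\chi^2}{\|g'\|^2},$$
and the right side has bounded $L^2$ norm.

The identity $(1+\xi)^{-1}=1-\xi+\xi^2/(1+\xi)$ and Cauchy–Schwarz now give $\mathbb E(1+\xi)^{-1}\le1+C_1\gamma a^2$ for an absolute $C_1$. Thus
$$\|y_t\|^2\qquad\text{and}\qquad\|y_t\|^{-2}e^{-C_1\gamma\Sigma_t} \tag{11}$$
are nonnegative supermartingales.

Apply Markov's inequality to the second, and use (10). Outside an event of probability $0.02$, reaching error $\epsilon$ forces $e^{-C_1\gamma\Sigma_T}\le400\epsilon$. For small $\epsilon$, this gives
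$$\Sigma_T\ge c_1\sqrt\kappa\log(1/\epsilon) \tag{12}$$
with an absolute $c_1>0$.

*Step 3: Few runs make little progress.* Add to each $g_t$ an independent standard Gaussian vector in $Q_t$. This yields independent standard Gaussian matrices $\bar g_t$.

For each $u<T$, apply Lemma A.1 conditionally on the past, with $Q=Q_u$ and $\bar g_{u+1},\dots,\bar g_T$. With probability at least $0.99$, all these conclusions hold and $\chi_t^2\le4d$ for every $t$.

Suppose that the non-dummy steps $u+1,\dots,v$ meet at most $\delta m/r$ runs. Every element of $Q_v$ is then an element of $Q_u$ plus a matrix of rank at most $\delta m$. This is true for both left and right projectors. By (9),
$$y_u-y_v\in\sum_{u<t\le v}(\alpha_t/\chi_t)\bar g_t+Q_v .$$
Lemma A.1 therefore gives
$$\sum_{u<t\le v}\alpha_t^2\le256\,\|y_u-y_v\|^2. \tag{13}$$

*Step 4: Counting.* Divide time into blocks, completing a block as soon as $\Sigma_t$ has grown by at least $\Lambda=10^6$ within it. Each block contributes at most $\Lambda+1$, and complete blocks contain no dummy steps.

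Call a block starting at time $u$ *stable* if $\|y_t\|^2/\|y_u\|^2\in[1/49,49]$ throughout it. By the maximal inequality for the two processes in (11), a block is unstable with conditional probability at most
$$\frac{1+e^{C_1\gamma(\Lambda+1)}}{49}\le\frac3{49},$$
provided that $\kappa\ge C$.

A complete stable block has $\sum\alpha_t^2\ge\Lambda\|y_u\|^2/49$ and $\|y_u-y_v\|^2\le64\|y_u\|^2$. Since $\Lambda>49\cdot256\cdot64$, inequality (13) shows that it meets more than $\delta m/r$ runs. It therefore contains at least $\lfloor\delta m/r\rfloor$ switches.

Let $J=\lfloor c_1\sqrt\kappa\log(1/\epsilon)/(\Lambda+1)\rfloor$, which is at least two for large $C$. With probability at least $1-6/49$, fewer than $J/2$ of the first $J$ blocks are unstable.

All exceptional probabilities sum to less than $0.66$. On some outcome, then, (12) holds and there are at least $J/2$ complete stable blocks. Hence $K\ge\frac J2\lfloor\delta m/r\rfloor$, which proves the theorem. ∎

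### A.6 SVD Selection

**Proof of Proposition 5.2.** Put $m'=\lfloor m/2\rfloor$, and let $\mathcal S(W)=BW$ with $B=\operatorname{diag}(1,\kappa,1,\kappa,\dots)$. For $i\le m'$, let column $i$ of $A$ be $s_i(\cos\omega\,e_{2i-1}+\sin\omega\,e_{2i})$. Let the other columns be zero.

Suppose that, at a refresh, the gradient columns are multiples of $\cos\omega\,e_{2i-1}\pm\sin\omega\,e_{2i}$ with distinct nonzero lengths. They are orthogonal, so the SVD selects the $r$ longest. The other columns do not move. Over one period, a selected gradient column $g$ becomes $(I-\alpha B)g$, where
$$\alpha(\omega)=\frac{1-(1-\eta\sigma)^{T_0}}{\sigma},\qquad\sigma=\cos^2\omega+\kappa\sin^2\omega .$$

If $\alpha(0)\le2/(\kappa+1)$, choose $\omega=0$. Otherwise, since $\alpha(\pi/2)\le1/\kappa$, continuity gives $\omega$ with $\alpha(\omega)=2/(\kappa+1)$. In both cases the selected column keeps its assumed form. Its length, and the length of its error $B^{-1}g$, are multiplied by a fixed $\lambda\in[\frac{\kappa-1}{\kappa+1},1)$.

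Choose $s_i\in[1,\sqrt2]$ so that no ratio $s_i/s_j$ with $i\ne j$ is an integer power of $\lambda$. Ties then never occur. If column $i$ is selected $K_i$ times, then $\sum_iK_i=rK$. By convexity,
$$\operatorname{err}=\frac{\sum_is_i^2\lambda^{2K_i}}{\sum_is_i^2}\ge\frac12\lambda^{2rK/m'}.$$
The claim follows from $\log(1/\lambda)\le2/(\kappa-1)$. ∎
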